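\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\bm{x}}
\newcommand{\e}{\bm{e}}
\newcommand{\noise}{\bm{\eta}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Bias}{\operatorname{Bias}[\hat{\x}_+]}

\title{Bias of Post-processing in Differential Privacy:\\
A Short Proof by Local Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private counts are often projected onto the non-negative
solutions of a linear system before release. Zhu, Van Hentenryck, and
Fioretto bounded the bias of this step in terms of the smallest true
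count. Their proof analyzes a second projection, without sign
constraints, and then shows that the two projections agree when the noise
is small. This paper proves the same bound, with the same constants,
without the second projection. Near the true data the feasible region is
centrally symmetric, and small noise is projected into that symmetric
part. Opposite small noise vectors therefore produce opposite errors. The
same argument gives a bound that does not depend on the size of the
feasible region, and it extends to $l_p$ projections for $1<p<\infty$.
\end{abstract}

\section{Introduction}

A statistical agency that protects its tables with differential privacy
\cite{DMNS} adds random noise to them. The noisy counts may be negative,
and the counties of a state may no longer add up to the state total. A
common remedy, used for census data \cite{Abowd}, is to publish the
nearest table that has neither defect. The noise has mean zero, but the
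error of the published table in general does not.

Zhu, Van Hentenryck, and Fioretto \cite[Theorem 4]{ZVF} proved that this
bias is small when all true counts are large enough. For $n$ counts of
size at least $r_m$ and Laplace noise of scale $\lambda$, no entry has a
bias of magnitude above
\[
  C'\exp\left(-\frac{r_m}{\lambda}\right)
  \sum_{i=0}^{n-1}\frac{r_m^{\,i}}{i!\,\lambda^i},
\]
where $C'$ is the largest $l_\infty$-distance from the true data to a
feasible point.

The contribution of this paper is a simpler proof of that theorem. It
rests on one observation: within distance $r_m$ of the true data, the
feasible region is its own mirror image. Section~\ref{sec:main} contains
the complete proof. The later sections are not needed for it. They derive
two extensions and recover the other results of \cite{ZVF}.

\section{Related Work}

The closest work is \cite{ZVF}, cited here with the numbering of its 2020
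preprint. It contains the only earlier proof of the bound known to the
present author. That proof drops the sign constraints and shows that the
relaxed projection commutes with a reflection and is unbiased (Lemma~1,
Corollary~1, Theorem~3). It obtains the Laplace measure of an $l_1$-ball
by induction on the dimension (Lemma~2, Corollary~2), shows that the two
projections agree on such a ball (Lemma~3), and applies the unbiasedness
theorem to the noise conditioned on the ball. The first part can be
shortened with the matrix formula for the relaxed projection
\cite[Lemma~5]{ZFV}, which also underlies the projected mechanisms of
\cite{GGY}. The shortened proof must still solve a second program and
transfer the conclusion back to the first.

The proof below keeps two ideas of \cite{ZVF}: the $l_1$-ball of radius
$r_m$, and the pairing of each noise vector with its negative. It removes
the relaxed program, and with it the commutation lemma or matrix formula,
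the unbiasedness theorem, and the agreement lemma. It also needs no
conditioning and no induction.

The tools are classical. Showing that an estimator is unbiased because its
error is odd in the noise is a standard device in regression
\cite{Kakwani,Harvey}. Inequality \eqref{eq:size} is a form of the usual
contraction property of convex projections, which \cite{ZVF} applies to
the relaxed program. Lemma~\ref{lem:tail} is the textbook tail of the
Erlang distribution.

For a single query, exact bias formulas appear in \cite{Liu,MM}.
Differences between the biases of individual entries under one sum
constraint are studied in \cite{ZFV}, and post-processing with distances
other than $l_2$ is discussed in \cite{GM}.

\section{Preliminaries: Differential Privacy}

The Laplace mechanism answers a query whose true value is $\x\in\RR^n$
with $\tilde{\x}=\x+\noise$, where $\noise\sim\Lap(\lambda)^n$ has density
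$(2\lambda)^{-n}\exp(-\norm{\noise}_1/\lambda)$. It is
$\epsilon$-differentially private when $\lambda$ is the $l_1$-sensitivity
of the query divided by $\epsilon$, and so is any data-independent
function of its answer \cite{DMNS}. Only the law of $\noise$ matters
below. This law is \emph{symmetric}: $\noise$ and $-\noise$ have the same
distribution.

\section{Settings and Goal}

The true data $\x$ lies in the feasible region
$\cK=\{\bm{v}\in\RR^n\mid A\bm{v}=\bm{b},\ \bm{v}\ge\bm{0}\}$, where the
matrix $A$ and the vector $\bm{b}$ are arbitrary. The released vector is
\begin{equation}
  \hat{\x}_+=\underset{\bm{v}\in\cK}{\arg\min}\
  \norm{\bm{v}-\tilde{\x}}_2 . \tag{$P_+$}\label{prog}
\end{equation}
The goal is to bound $\Bias=\EE[\hat{\x}_+-\x]$ in terms of
\[
  r_m=\min_i x_i,\qquad
  C'=\sup_{\bm{v}\in\cK}\norm{\bm{v}-\x}_\infty,\qquad
  Q_n(t)=\exp(-t)\sum_{i=0}^{n-1}\frac{t^i}{i!}.
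\]
Place the origin at the true data. The error $\e(\noise)=\hat{\x}_+-\x$ is
then the point nearest to $\noise$ in
\[
  \cL=\cK-\x=\{\bm{u}\in\RR^n\mid A\bm{u}=\bm{0},\ \bm{u}\ge-\x\}.
\]
This set contains $\bm{0}$. It is closed and convex, so the nearest point
is unique and depends continuously on $\noise$.

\section{Analysis of Bias}

\subsection{Bias of the Non-negative Projection}\label{sec:main}

The first lemma identifies $Q_n$ as a tail probability.

\begin{lemma}\label{lem:tail}
If $\noise\sim\Lap(\lambda)^n$, then $\norm{\noise}_1/\lambda$ has density
$-Q_n'$ on $[0,\infty)$. Hence $\Pr(\norm{\noise}_1>r)=Q_n(r/\lambda)$ for
all $r\ge0$.
\end{lemma}

\begin{proof}
The density of $\noise/\lambda$ at $\bm{y}$ is proportional to
$\exp(-\norm{\bm{y}}_1)$, and the volume of the $l_1$-ball of radius $t$
is proportional to $t^n$. So the density of $\norm{\noise}_1/\lambda$ is
proportional to $t^{n-1}\exp(-t)$. The derivative of $Q_n$ telescopes to
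give $-Q_n'(t)=t^{n-1}\exp(-t)/(n-1)!$, which has this form and has total
integral $Q_n(0)=1$.
\end{proof}

The second lemma contains all of the geometry.

\begin{lemma}\label{lem:odd}
If $\norm{\noise}_1\le r_m$, then $\e(-\noise)=-\e(\noise)$.
\end{lemma}

\begin{proof}
For any $\noise\in\RR^n$, the segment from $\bm{0}$ to $\e=\e(\noise)$
lies in $\cL$. Thus $\norm{s\e-\noise}_2^2$ is minimized over $s\in[0,1]$
at $s=1$, and its derivative there, $2\langle\e,\e-\noise\rangle$, is at
most $0$. This gives $\norm{\e}_\infty^2\le\langle\e,\e\rangle\le
\langle\e,\noise\rangle\le\norm{\e}_\infty\norm{\noise}_1$, so
\begin{equation}\label{eq:size}
  \norm{\e(\noise)}_\infty\le\norm{\noise}_1 .
\end{equation}
If $\norm{\noise}_1\le r_m$, both $\e(\noise)$ and $\e(-\noise)$ therefore
lie in
\[
  \cS=\{\bm{u}\mid A\bm{u}=\bm{0},\ \norm{\bm{u}}_\infty\le r_m\}.
\]
Every $x_i$ is at least $r_m$, so $\cS\subseteq\cL$. Hence $\e(\noise)$
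and $\e(-\noise)$ are the unique points of $\cS$ nearest to $\noise$ and
to $-\noise$. Since $\cS=-\cS$, they are opposite.
\end{proof}

The bound of \cite{ZVF} now follows by averaging.

\begin{theorem}\label{thm:main}
Let $\cK$ be bounded and let $\noise\sim\Lap(\lambda)^n$. The solution of
program \eqref{prog} satisfies
\[
  \norm{\Bias}_\infty\le C'\,Q_n(r_m/\lambda)
  =C'\exp\left(-\frac{r_m}{\lambda}\right)
   \sum_{i=0}^{n-1}\frac{r_m^{\,i}}{i!\,\lambda^i}.
\]
\end{theorem}

\begin{proof}
The noise is symmetric, so
\begin{equation}\label{eq:pair}
  \Bias=\EE\left[\frac{\e(\noise)+\e(-\noise)}{2}\right].
\end{equation}
The vector in brackets has $l_\infty$-norm at most $C'$, and by
Lemma~\ref{lem:odd} it vanishes unless $\norm{\noise}_1>r_m$. By
Lemma~\ref{lem:tail}, that event has probability $Q_n(r_m/\lambda)$.
\end{proof}

Only the last sentence needs more than symmetry of the noise. The bound
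$C'\Pr(\norm{\noise}_1>r_m)$ thus holds for every symmetric law, including
the double-sided geometric distribution.

\subsection{Bias without Boundedness}

It is noted in \cite{ZVF} that the factor $C'$ may make the bound loose
for large states. Inequality \eqref{eq:size} allows this factor to be
avoided.

\begin{corollary}\label{cor:free}
Let $\noise\sim\Lap(\lambda)^n$. Whether or not $\cK$ is bounded,
\[
  \norm{\Bias}_\infty\le n\lambda\,Q_{n+1}(r_m/\lambda).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:size}, the error is integrable and the vector in brackets in
\eqref{eq:pair} has $l_\infty$-norm at most $\norm{\noise}_1$.
Lemmas~\ref{lem:tail} and~\ref{lem:odd} then give
\[
  \norm{\Bias}_\infty\le
  \int_{r_m/\lambda}^{\infty}\lambda t\,
  \frac{t^{n-1}\exp(-t)}{(n-1)!}\,dt
  =n\lambda\,Q_{n+1}(r_m/\lambda).\qedhere
\]
\end{proof}

For the New Mexico parameters of \cite{ZVF} ($n=33$, $r_m=348$,
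$\lambda=5$), this is below $1.4\cdot10^{-4}$, while the bound reported
there is $0.29$. (The empirical value $0.06$ given there averages finitely
many runs, so it includes sampling error.)

\subsection{Bias of Other Projections}

The proof never uses a formula for a projection, so it also applies when
the error is not linear in the noise near the origin. The next statement
covers $l_p$ projections with $1<p<\infty$, by taking $\phi(t)=|t|^p$.

\begin{theorem}\label{thm:loss}
Let $\phi:\RR\to\RR$ be even, differentiable, and strictly convex.
Theorem~\ref{thm:main} and Corollary~\ref{cor:free} remain true when the
objective of \eqref{prog} is replaced by $\sum_j\phi(v_j-\tilde{x}_j)$.
\end{theorem}

\begin{proof}
The objective is strictly convex and coercive, so its minimizer exists and
is unique. As a function of the error $\bm{u}$ and the noise $\noise$, it
is unchanged when both are negated. It is therefore enough to prove
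\eqref{eq:size}. Indeed, $\e(\cdot)$ is then locally bounded with a closed
graph, hence continuous, and the remaining steps apply as written.

Differentiating along the segment from $\bm{0}$ to $\e=\e(\noise)$ gives
$\sum_j e_j\,\phi'(e_j-\eta_j)\le0$. Since $\phi'$ is odd and strictly
increasing,
\begin{equation}\label{eq:first}
  \sum_j |e_j|\,\phi'(|e_j|-|\eta_j|)\le0 .
\end{equation}
Suppose that $|e_i|>\norm{\noise}_1$ for some $i$, and put
$\sigma=\sum_{j\ne i}|\eta_j|$. Then $|e_i|-|\eta_i|>\sigma$, so term $i$
of \eqref{eq:first} exceeds $\sigma\phi'(\sigma)$. A term $j\ne i$ is
negative only if $|e_j|<|\eta_j|$, so it is always at least
$-|\eta_j|\,\phi'(\sigma)$. These terms total at least
$-\sigma\phi'(\sigma)$. The sum in \eqref{eq:first} is then positive, a
contradiction.
\end{proof}

\section{Analysis of Projections without Sign Constraints}

For completeness, this section recovers the other results of \cite{ZVF},
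which concern $l_2$ projections without the constraint $\bm{v}\ge\bm{0}$.
No novelty is claimed here.

In this case $\cL=\ker A$ is itself symmetric, so $\e(-\noise)=-\e(\noise)$
for every $\noise$. The error is integrable by \eqref{eq:size}, and
\eqref{eq:pair} shows that its mean is zero. This is
\cite[Theorem~3]{ZVF}.

For the single constraint $\sum_i v_i=b$, let
$\bar\eta=\frac1n\sum_j\eta_j$. The vector $\noise-\bar\eta\bm{1}$ lies in
$\cL$, and $\bar\eta\bm{1}$ is orthogonal to $\cL$. Hence, as recorded in
\cite[Lemma~1]{ZFV},
\[
  e_i(\noise)=\eta_i-\bar\eta=\frac{(n-1)\eta_i-\sum_{j\ne i}\eta_j}{n}.
\]
By independence, its variance is
$2\lambda^2\big((n-1)^2+(n-1)\big)/n^2=2\lambda^2(1-1/n)$, which increases
to $2\lambda^2$. Moreover $\EE[(e_i-\eta_i)^2]=2\lambda^2/n\to0$, so $e_i$
converges in distribution to $\Lap(\lambda)$. These are
\cite[Theorems~5--7]{ZVF}.

\section{Conclusion}

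This paper derived the bias bound of Zhu, Van Hentenryck, and Fioretto
from two geometric facts: no entry of the error exceeds the $l_1$-norm of
the noise, and the feasible region is symmetric within distance $r_m$ of
the true data. No auxiliary program is needed. The same facts bound the
bias on unbounded regions and for a family of non-Euclidean projections.
For an agency, they show that the number of counts, a lower bound on the
smallest one, and the noise scale suffice to control the bias, whatever
the total population.

\end{document}
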